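# Hyper-parameter estimation for a critical image: the rate of the EM algorithm on the square lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of the coupling constant from a noisy image is studied at the critical point of the square-lattice Ising model. The image is an $L\times L$ window whose surroundings are held at the critical coupling. It is observed through a Gaussian channel with known signal-to-noise amplitude $h\le1$. We prove that the missing Fisher information per pixel is $(8/\pi)\log R+O((1+\log R)^{3/4})$, where $R=\min(L,h^{-8/7})$. Hence, for $h=L^{-\kappa}$, the local contraction factor of the data-averaged EM algorithm tends to $\min(1,8\kappa/7)$. If $h$ is fixed and $L\to\infty$ first, EM started near the true coupling converges faster than geometrically, with error $\exp[-t\log t-t\log\log t+O(t)]$ after $t$ steps. In the same limit, gradient descent with any fixed step is repelled from the true coupling.

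## I. Introduction

Image restoration with a Markov random field prior requires a choice of hyper-parameters, usually made by maximizing the marginal likelihood. Inoue and Tanaka [1] compared two ways of doing so, gradient descent and the EM algorithm [2], in an infinite-range model. They placed the original image near its critical temperature and found EM to be the faster. On a two-dimensional lattice, the critical point has a feature that their model lacks: the specific heat diverges, and with it the Fisher information of the clean image. How fast is EM there, and how much noise can it tolerate?

The local rate of EM is the fraction of the information that is lost in the observation [2]. It is small for well-separated mixtures [3], whereas EM is slow for mixtures with weak signal [4]. For hidden lattice fields, Comets and Gidas [5] proved that the estimator is consistent regardless of phase transitions, but consistency gives no rate for an algorithm. Inference of the Ising coupling from noisy data has also been studied by simulation and by statistical mechanics [6], and the large Fisher information of clean critical data is well known [7].

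The closest rigorous work concerns the length $h^{-8/7}$, at which a Gaussian random field of strength $h$ begins to affect the critical model [8]. Huang and Xia [9] recently used the same noisy observation as ours. They showed that for $h=sL^{-7/8}$, with $s$ large, it nearly determines the macroscopic nesting of the spin interfaces. This does not settle our question, because the Fisher information is the variance of the energy, which is spread evenly over all length scales.

We show that, to leading order, the noise erases exactly the scales below $h^{-8/7}$. The rate of EM is then the fraction of scales erased, on a logarithmic axis. In particular, EM contracts at a rate bounded away from one even when the signal-to-noise ratio per pixel is $h^2=L^{-7/4+\epsilon}$. For independent pixels, by contrast, its contraction factor is $1-h^4(1+o(1))$ as $h\to0$. We know of no earlier determination of this rate at a critical point.

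Section II defines the model and the two algorithms. Section III computes the missing information. Section IV applies the result to gradient descent and EM, and also treats an unknown noise level. Section V is a summary.

## II. Statistical mechanical formulation on the square lattice

Let $\mu$ be the unique Ising measure on $\mathbb Z^2$ at $\beta_c=\frac12\log(1+\sqrt2)$. Let $\Lambda$ be a square of $N=L^2$ pixels, $L\ge2$. For a bond $e=\{i,j\}$ put $\varepsilon_e=\sigma_i\sigma_j$, and for a set $U$ of bonds put $H_U=\sum_{e\in U}\varepsilon_e$. We write $H$ for the sum over all bonds in $\Lambda$. The family of priors is

$$P_J(d\sigma)\propto e^{(J-\beta_c)H(\sigma)}\mu(d\sigma).$$

Thus the coupling is $J$ inside the window and $\beta_c$ outside. The original image $\sigma$ has law $\mu$. The degraded image is

$$\tau_i=h\sigma_i+z_i\qquad(i\in\Lambda),$$

where the $z_i$ are independent standard Gaussians. The posterior is an Ising ferromagnet in the field $h\tau$.

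Unless stated otherwise, $h$ is known. Put $\delta=J-\beta_c$ and

$$\psi(\delta)=\frac1N\log \mathbb E\,e^{\delta(H-\mathbb EH)},\qquad
\varphi_\tau(\delta)=\frac1N\log \mathbb E\big[e^{\delta(H-\mathbb EH)}\,\big|\,\tau\big].$$

Up to a constant, the log marginal likelihood per pixel is $\varphi_\tau-\psi$. Gradient descent with step $\eta$ and the EM algorithm are, respectively,

$$\delta_{t+1}=\delta_t+\eta\,[\varphi_\tau'(\delta_t)-\psi'(\delta_t)],\qquad\quad \psi'(\delta_{t+1})=\varphi_\tau'(\delta_t).\tag{1}$$

Following [1], we also consider the *averaged* algorithms, in which $\varphi_\tau$ is replaced by $\mathbb E\varphi_\tau$. Both have the fixed point $\delta=0$. Their derivatives there are $1-\eta(V-V_m)$ and $\rho=V_m/V$, where

$$V=\frac1N\operatorname{Var}H,\qquad V_m=\frac1N\,\mathbb E\operatorname{Var}(H\mid\tau)$$

are the complete and the missing information per pixel.

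Besides the Griffiths and FKG inequalities, we use the following known facts. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**(F1)** [10] For bonds at distance $r$, $\operatorname{Cov}(\varepsilon_e,\varepsilon_{e'})=\pi^{-2}r^{-2}+O(r^{-3})$. By summation,
$$V=(8/\pi)\log L+O(1),\qquad \operatorname{Var}H_U\le C|U|\log(2+\operatorname{diam}U).$$

**(F2)** [10,11] We have $\mathbb E\sigma_i\sigma_j\le C(1+|i-j|)^{-1/4}$. Take distinct points of the plane with mutual distances $r_{pq}$, and place spins at $\ell$ times these points. As $\ell\to\infty$,
$$\ell^{1/4}\mathbb E\sigma_1\sigma_2\to c_0r_{12}^{-1/4},\qquad \ell^{1/2}\mathbb E\sigma_1\sigma_2\sigma_3\sigma_4\to c_0^2G,$$
where $c_0>0$ and $G^2=\frac14\sum\prod_{p<q}r_{pq}^{m_pm_q/2}$. The sum runs over $m\in\{\pm1\}^4$ with $\sum m_p=0$.

**(F3)** [12] Plus boundary conditions on a disc of radius $r$ around $e$ raise $\mathbb E\varepsilon_e$ by at most $C/r$.

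**(F4)** [13] If $S$ is a linear combination of spins with nonnegative coefficients, then $\mathbb ES^{2n}\le(2n-1)!!\,(\mathbb ES^2)^n$.

**(F5)** [14] In a finite ferromagnet with arbitrary external fields, $\operatorname{Cov}(\sigma_i,\sigma_j)$ is at most its zero-field value.

**(F6)** [15] As $L\to\infty$, $\psi$ converges to a $C^1$ function $\psi_\infty$ with $\psi_\infty'(\delta)=(8/\pi)\,\delta\log(1/|\delta|)+O(\delta)$. By convexity, $\psi'\to\psi_\infty'$ locally uniformly.

## III. Missing information of the degraded image

Both derivatives found above are controlled by $V_m$. This section proves our main result.

**Theorem 1.** *Let $L\ge2$, $0<h\le1$ and $R=\min(L,h^{-8/7})$. Then*

$$\Big|V_m-\frac8\pi\log R\Big|\le C(1+\log R)^{3/4}.$$

For the upper bound, we build from block spins a substitute for the energy. It has the same long-range correlations as the energy, but it can be estimated through the noise. For the lower bound, we show that the data say almost nothing about the interior of a box much smaller than $R$.

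### A. Even functions at large distance

A *row function of length $\ell$* is a real function of the spins on $\ell+1$ consecutive sites of a row that is invariant under reversal of all spins. Equivalently, it is a polynomial in the $\ell$ bond variables of that segment. We write $\|f\|$ for its supremum norm.

**Lemma 1.** *One can assign to each row function $f$ a real number $a(f)$, linear in $f$ and translation invariant, with $a(\varepsilon_e)=1$ and the following property. Let $f,g$ have lengths $\ell,\ell'$, and put $m=\max(\ell,\ell')$. If their left ends are at distance $r\ge4m$, then*

$$\Big|\operatorname{Cov}(f,g)-\frac{a(f)a(g)}{\pi^2r^2}\Big|\le C\,\|f\|\,\|g\|\,\frac{\ell\ell' m}{r^3}.\tag{2}$$

This is a lattice form of the operator product expansion, for which see [16]. What we need is an error term uniform over all functions of growing support. The use of nested commutators to obtain it is borrowed from local quantum field theory [17].

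*Proof.* **Step 1: free fermions.** We recall the solution of the model on a cylinder of even circumference $n$ [18]. As $n\to\infty$ its measure tends to $\mu$. Each bond $x$ of a row carries two Majorana operators, with $\{\gamma_p,\gamma_q\}=2\delta_{pq}$ and $\varepsilon_x=\mathrm i\gamma_{x,1}\gamma_{x,2}$. They have the expansion

$$\gamma_{x,s}=n^{-1/2}\sum_k\big[u_s(k)e^{\mathrm ikx}b_k+\text{h.c.}\big],\qquad u_1=1,\quad u_2(k)=\frac{\cos\frac k2+\mathrm i\sqrt2\sin\frac k2}{\sqrt{1+\sin^2\frac k2}}.$$

Here the $b_k$ are fermion annihilation operators with vacuum $\Omega$, and $k$ runs over the odd multiples of $\pi/n$ in $(0,2\pi)$. The normalized symmetric transfer matrix on the even sector is

$$T=\exp\Big[-\sum_kE(k)b_k^\dagger b_k\Big],\qquad E(k)=2\operatorname{arsinh}\sin\tfrac k2 .$$

We use the same formula to define $T$ on the whole Fock space. A row function is an even polynomial in the $\gamma$'s of its segment, with operator norm $\|f\|$. If $g$ lies $y\ge0$ rows above $f$, then $\mathbb Efg=\langle f\Omega,T^yg\Omega\rangle$.

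As $n\to\infty$, the propagator $\langle\gamma_{0,s}\Omega,T^y\gamma_{x,s'}\Omega\rangle$ tends to

$$g_{ss'}(x,y)=\frac1{2\pi}\int_0^{2\pi}u_s(k)\overline{u_{s'}(k)}\,e^{-\mathrm ikx-yE(k)}\,dk .$$

The functions $u_s$ and $E$ are smooth on $[0,2\pi]$, with $u(0)=v_+:=(1,1)$ and $u(2\pi)=v_-:=(1,-1)$. Put $r^2=x^2+y^2$. The derivative of the exponent has modulus at least $cr$, except near $k=\pi$ when $y>|x|$. There the integrand is exponentially small and may be cut off. Two integrations by parts give, for the matrix $\mathsf g=(g_{ss'})$,

$$\mathsf g(x,y)=\mathsf g^0(x,y)+O(r^{-2}),\qquad \mathsf g^0=\frac1{2\pi}\Big[\frac{v_+v_+^{\mathsf T}}{y+\mathrm ix}+\frac{v_-v_-^{\mathsf T}}{y-\mathrm ix}\Big].\tag{3}$$

Similarly $\mathsf g(x+1,y)-\mathsf g(x,y)=O(r^{-2})$, since the extra factor $e^{-\mathrm ik}-1$ removes the first boundary terms.

**Step 2: expansion in the particle number.** Let $(x,y)$, $y\ge0$, be the displacement from the left end of $f$ to that of $g$. Let $\Gamma_{pq}=\langle\gamma_p\Omega,T^y\gamma_q\Omega\rangle$, where $p$ and $q$ index the Majorana operators of the segments of $f$ and $g$. We write $\|\Gamma\|_1$ for the trace norm.

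For an even or odd operator $X$, let $D_pX$ be its commutator or anticommutator with $\gamma_p$, respectively. The maps $D_p$ anticommute. If $X$ is supported on a segment, then $D_pX=0$ for $p$ outside that segment. Also,

$$\Big\|\sum_pv_pD_pX\Big\|\le2\sqrt2\,|v|\,\|X\|,\qquad b_kX\Omega=\frac12\sum_p\{b_k,\gamma_p\}(D_pX)\Omega.\tag{4}$$

Let $\mathcal N$ be the number operator. For $0\le\lambda\le1$ set $F_\lambda(X,Y)=\langle X\Omega,\lambda^{\mathcal N}T^yY\Omega\rangle$, so that $|F_\lambda(X,Y)|\le\|X\|\|Y\|$. In the occupation basis one checks that

$$\partial_\lambda(\lambda^{\mathcal N}T^y)=\sum_ke^{-yE(k)}b_k^\dagger\lambda^{\mathcal N}T^yb_k .$$

For $X,Y$ supported on the two segments, (4) therefore gives

$$\partial_\lambda F_\lambda(X,Y)=\frac14\sum_{p,q}\Gamma_{pq}F_\lambda(D_pX,D_qY).$$

Insert the singular value decomposition of $\Gamma$ and use the bound in (4). Iterating, we obtain
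$$|\partial_\lambda^jF_\lambda(f,g)|\le(2\|\Gamma\|_1)^j\|f\|\|g\|.$$

The polynomial $F_\lambda(f,g)$ is even in $\lambda$, and $F_1(f,g)-F_0(f,g)=\operatorname{Cov}(f,g)$. By Taylor's formula,

$$\operatorname{Cov}(f,g)=\tfrac12B(\Gamma,\Gamma)+O\big(\|\Gamma\|_1^4\|f\|\|g\|\big),\tag{5}$$

where, with $\langle\cdot\rangle$ the vacuum expectation,

$$B(\Gamma,\Gamma')=\frac1{16}\sum\Gamma_{pq}\Gamma'_{p'q'}\,\overline{\langle D_{p'}D_pf\rangle}\,\langle D_{q'}D_qg\rangle .$$

The same decomposition gives $|B(\Gamma,\Gamma')|\le4\|\Gamma\|_1\|\Gamma'\|_1\|f\|\|g\|$. We now let $n\to\infty$. The vacuum expectations converge by Wick's theorem.

**Step 3: the leading term.** Let $\Gamma^0$ be the matrix whose $2\times2$ blocks all equal $\mathsf g^0(x,y)$. Then $\|\Gamma^0\|_1\le C\sqrt{\ell\ell'}/r$.

The blocks of $\Gamma-\Gamma^0$ are $d(j'-j)$, with $0\le j<\ell$ and $0\le j'<\ell'$, where $d(j)=\mathsf g(x+j,y)-\mathsf g^0(x,y)$. For $|j|\le2m$, Step 1 gives
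$$|d(j)|\le Cm/r^2,\qquad |d(j+1)-d(j)|\le C/r^2 .$$

Multiply $d$ by a piecewise linear cutoff equal to 1 on $[-m,m]$ and to 0 outside $[-2m,2m]$. Call the result $\tilde d$. Apply the Cauchy–Schwarz inequality separately to frequencies below and above $1/m$. This bounds the $L^1$ norm of the Fourier transform of $\tilde d$ by

$$C\big(m^{-1/2}\|\tilde d\|_2+m^{1/2}\|\tilde d(\cdot+1)-\tilde d\|_2\big)\le Cm/r^2 .$$

Each matrix $(e^{\mathrm ik(j'-j)})_{j,j'}$ has trace norm $\sqrt{\ell\ell'}$. Hence $\|\Gamma-\Gamma^0\|_1\le C\sqrt{\ell\ell'}\,m/r^2$. It follows from (5) that $\operatorname{Cov}(f,g)$ equals $\frac12B(\Gamma^0,\Gamma^0)$ up to the error allowed in (2).

Put $D_\pm=\sum_{j,s}v_\pm(s)D_{(j,s)}$ and $a(f)=\frac{\mathrm i}8\langle D_-D_+f\rangle$. Since $D_\pm^2=0$, only the two cross terms survive in $B(\Gamma^0,\Gamma^0)$. Thus

$$\tfrac12B(\Gamma^0,\Gamma^0)=\frac{\overline{a(f)}\,a(g)}{\pi^2r^2}.$$

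Directly, $D_-D_+(\mathrm i\gamma_1\gamma_2)=-8\mathrm i$, so $a(\varepsilon_e)=1$. Taking $g=\varepsilon_e$ and $r\to\infty$ shows that $a(f)$ is real. ∎

We also need the following bound, for any set $U$ of bonds in a square of side $\ell\ge2$:

$$\|H_U-\mathbb EH_U\|_4\le C\ell\sqrt{\log\ell}.\tag{6}$$

By symmetry it suffices to treat horizontal bonds. Wick's theorem expresses the mean of a product of four centered bond variables as a sum of products of propagators. Each product runs along two 2-cycles or one 4-cycle. By (3), each propagator is bounded by a constant times $P_{ee'}=(1+\operatorname{dist}(e,e'))^{-1}$. The fourth moment is therefore at most
$$C[(\operatorname{tr}P^2)^2+\operatorname{tr}P^4]\le C(\operatorname{tr}P^2)^2\le C(\ell^2\log\ell)^2 .$$

### B. Upper bound

We first construct the substitute for the energy.

**Lemma 2.** *There is $\ell_0\ge3$ such that, for every $\ell\ge\ell_0$, some row function $O$ of length $3\ell$ satisfies $a(O)=1$ and $\|O\|\le C/\ell$, and changes by at most $C\ell^{-15/8}$ when one spin is flipped.*

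*Proof.* Define

$$S_1=\ell^{-7/8}\sum_{j=1}^{\ell}\sigma_{(j,0)},\qquad S_2=\ell^{-7/8}\sum_{j=2\ell+1}^{3\ell}\sigma_{(j,0)} .$$

By (F2) and (F4), every moment of $S_1$ and $S_2$ is bounded uniformly in $\ell$. Let $K\ge12$ be an integer, and let a prime denote translation by $(0,K\ell)$. In the notation of (F2), with $w^2=r_{13}r_{24}/(r_{14}r_{23})$,

$$G^2\sqrt{r_{12}r_{34}}=\frac{w+w^{-1}}2+\frac{r_{12}r_{34}}{2\sqrt{r_{13}r_{14}r_{23}r_{24}}}.$$

Suppose that $r_{12},r_{34}\in[1,3]$ and that the other four distances are at most $2K$. Then the right side is at least $1+cK^{-2}$. The covariances of spin pairs are nonnegative by Griffiths' inequality, so Fatou's lemma gives

$$\liminf_{\ell\to\infty}\operatorname{Cov}(S_1S_2,S_1'S_2')\ge cK^{-2}.$$

Let $\chi$ be the truncation of a real number to $[-K^{1/8},K^{1/8}]$, and put $f=\chi(S_1)\chi(S_2)$. This is a row function with $\|f\|\le K^{1/4}$. The moment bounds give $\|f-S_1S_2\|_2\le CK^{-3}$. Applying (2) to $f$ and $f'$, we find for all large $\ell$ that

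$$\frac{a(f)^2}{\pi^2K^2\ell^2}\ge\frac c2K^{-2}-CK^{-3}-CK^{-5/2}.$$

Fix $K$ large. Then $|a(f)|\ge c\ell$. One spin flip changes $f$ by at most $C\ell^{-7/8}$, so $O=f/a(f)$ has the required properties. ∎

*Proof of the upper bound in Theorem 1.* Put $\ell=\max(\ell_0,\lceil h^{-8/7}\rceil)$. If $L\le\ell\log\ell$, the bound follows from $V_m\le V$ and (F1). Assume therefore that $L>\ell\log\ell$, so that $\log\ell=\log R+O(1)$. We use the seminorm
$$|X|_*=[\mathbb E\operatorname{Var}(X\mid\tau)]^{1/2}\le(\operatorname{Var}X)^{1/2}.$$

For a horizontal bond $e$, let $O_e$ be the translate of $O$ with the same left end as $e$. Let $U$ be the set of those $e$ for which the segment of $O_e$ lies in $\Lambda$, and put $W=\sum_{e\in U}O_e$.

*The substitute survives the noise.* One spin flip changes $W$ by at most $2b$, where $b=C\ell^{-7/8}$. With $M=\sum_{i\in\Lambda}\sigma_i$, both $bM+W$ and $bM-W$ are therefore increasing functions. As in [19], the FKG inequality, applied here to the posterior, gives $\operatorname{Var}(W\mid\tau)\le b^2\operatorname{Var}(M\mid\tau)$. The estimator $h^{-1}\sum_i\tau_i$ of $M$ has mean square error $N/h^2$. Thus

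$$|W|_*^2\le C\ell^{-7/4}h^{-2}N\le CN.\tag{7}$$

*The difference has short range.* Expand $\operatorname{Var}(H_U-W)$ as a sum over pairs $e,e'\in U$, and let $r$ be their distance. For $r\ge12\ell$ the four leading terms of (2) cancel, so that

$$|\operatorname{Cov}(\varepsilon_e-O_e,\varepsilon_{e'}-O_{e'})|\le C\ell/r^3 .$$

These pairs contribute $O(N)$. The pairs with $r<12\ell$ contribute three kinds of terms.

- The $\varepsilon\varepsilon$ terms give at most $N[(2/\pi)\log\ell+C]$, by (F1).
- The $OO$ terms give $O(N)$, since $\|O\|\le C/\ell$.
- For fixed $e'$, the sum of the $\varepsilon_e$ with $r<12\ell$ has standard deviation at most $C\ell\sqrt{\log\ell}$. By Cauchy–Schwarz, the mixed terms give $O(N\sqrt{\log\ell})$.

Hence

$$|H_U-W|_*\le\sqrt N\big(\sqrt{(2/\pi)\log\ell}+C\big).\tag{8}$$

The horizontal bonds outside $U$ lie in a strip of width $3\ell$. By (F1), their sum has variance at most $CL\ell\log\ell\le CN$. The vertical bonds are treated in the same way after a rotation. Combining these bounds with (7) and (8), we obtain
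$$\sqrt{V_m}\le2\sqrt{(2/\pi)\log\ell}+C .$$
Squaring proves the upper bound. ∎

### C. Lower bound

*Proof of the lower bound in Theorem 1.* We may assume that $R$ is large. Put $\ell=\lfloor R/\log R\rfloor$, and pack $\Lambda$ with $\lfloor L/\ell\rfloor^2$ disjoint squares of side $\ell$. For such a square $Q$, let $\partial Q$ be its outermost layer of sites, and let $H_Q$ be the sum over its bonds.

Condition, in addition to $\tau$, on all spins outside the interiors of these squares. This can only lower the mean conditional variance, and it makes the interiors independent. Hence

$$NV_m\ge\lfloor L/\ell\rfloor^2\;\mathbb E\operatorname{Var}(H_Q\mid\tau,\sigma_{\partial Q}).\tag{9}$$

*Removing the data.* We use the argument of stochastic localization combined with (F5), as in [20]. Fix $\sigma_{\partial Q}$, and observe $Y_\lambda=\lambda\sigma+\mathcal B_\lambda$ in the interior of $Q$, where $\mathcal B$ is a standard Brownian motion. The actual data correspond to $\lambda=h^2$. For $v(\lambda)=\mathbb E\operatorname{Var}(H_Q\mid Y_\lambda)$, the filtering equation and Cauchy–Schwarz give

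$$v'(\lambda)=-\mathbb E\sum_i\operatorname{Cov}(H_Q,\sigma_i\mid Y_\lambda)^2\ge-\mathbb E\big[\|\Sigma_\lambda\|_{\rm op}\operatorname{Var}(H_Q\mid Y_\lambda)\big].$$

Here $\Sigma_\lambda$ is the posterior covariance matrix of the interior spins. By FKG, (F5), Griffiths' inequality and (F2), its entries lie between 0 and $C(1+|i-j|)^{-1/4}$. So $\|\Sigma_\lambda\|_{\rm op}\le C\ell^{7/4}$. Since $h^2\ell^{7/4}\le(\ell/R)^{7/4}\le1/\log R$, integration gives

$$\mathbb E\operatorname{Var}(H_Q\mid\tau,\sigma_{\partial Q})\ge e^{-C/\log R}\,\mathbb E\operatorname{Var}(H_Q\mid\sigma_{\partial Q}).\tag{10}$$

*Removing the boundary.* Let $U_1$ consist of the bonds of $Q$ within distance $\ell/\log\ell$ of $\partial Q$, and let $U_2$ consist of the others. By (F1), $\operatorname{Var}H_{U_1}\le C\ell^2$.

Put $Z=\mathbb E[H_{U_2}\mid\sigma_{\partial Q}]-\mathbb EH_{U_2}$. By the Griffiths inequalities, the mean of $\varepsilon_e$ is largest under plus boundary conditions, and it grows as that boundary approaches $e$. So (F3) gives the pointwise bound

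$$Z\le\sum_{e\in U_2}\frac C{\operatorname{dist}(e,\partial Q)}\le C\ell\log\log\ell .$$

Since $\mathbb EZ=0$, it follows that $\mathbb E|Z|\le C\ell\log\log\ell$. By (6) and Jensen's inequality, $\mathbb EZ^4\le C\ell^4(\log\ell)^2$. Hölder's inequality now yields

$$\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}\le C\ell^2(\log\ell)^{3/4}.$$

Thus $\operatorname{Var}\mathbb E[H_Q\mid\sigma_{\partial Q}]\le C\ell^2(\log\ell)^{3/4}$. Subtracting this from $\operatorname{Var}H_Q$ and using (F1), we get

$$\mathbb E\operatorname{Var}(H_Q\mid\sigma_{\partial Q})\ge\ell^2\big[(8/\pi)\log\ell-C(\log\ell)^{3/4}\big].$$

Insert this in (10) and (9). Since $\ell^2\lfloor L/\ell\rfloor^2\ge N(1-2/\log R)$ and $\log\ell=\log R-O(\log\log R)$, the theorem follows. ∎

## IV. Hyper-parameter estimation

Theorem 1 determines the averaged algorithms at their fixed point. To follow whole trajectories on a single degraded image, we need one more estimate. In this section, *with high probability* means with probability tending to one as $L\to\infty$.

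**Lemma 3.** *Fix $h>0$. There are $c,C,\bar\delta>0$, depending only on $h$, such that $V_m\le C$ and the following holds. For every $\epsilon>0$, with high probability,*

$$c\le\varphi_\tau'(\delta)/\delta\le C\qquad\text{for all }\ \epsilon\le|\delta|\le\bar\delta .$$

*Proof.* Let $A$ be the adjacency matrix of $\Lambda$, so that $\|A\|_{\rm op}\le4$ and $\operatorname{tr}A=0$. Define the moment estimator

$$\hat H=\frac{\tau^{\mathsf T}A\tau}{2h^2}=H+\frac{z^{\mathsf T}A\sigma}h+\frac{z^{\mathsf T}Az}{2h^2}.$$

Then $\mathbb E(\hat H-H)^2\le CN$, which gives $V_m\le C$. For $|\delta|\le h^2/8$, Gaussian integration gives

$$\mathbb E[e^{\delta(H-\hat H)}\mid\sigma]=\det(1+\delta A/h^2)^{-1/2}\exp\Big[\frac{\delta^2}{2h^2}\sigma^{\mathsf T}A(1+\delta A/h^2)^{-1}A\sigma\Big]\le e^{C\delta^2N}.$$

By (F1), both $(\hat H-\mathbb EH)/N$ and $\varphi_\tau'(0)$ tend to zero in probability. Markov's inequality and convexity therefore give, for each fixed such $\delta$,
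$$-o(1)\le\varphi_\tau(\delta)\le C\delta^2+o(1)$$
in probability. Consequently, for $|\delta|\le h^2/16$,

$$\delta\varphi_\tau'(\delta)\le\varphi_\tau(2\delta)-\varphi_\tau(\delta)\le4C\delta^2+o(1).$$

Apply this at finitely many dyadic values of $\delta$. The upper bound follows because $\varphi_\tau'$ is monotone.

For the lower bound, $N\varphi_\tau''(\delta)$ is the variance of $H$ in the posterior with coupling $J=\beta_c+\delta$. Condition on all spins except those at interior sites $i$ of $\Lambda$ on the even sublattice. Let $n_i$ be the sum of the four neighbouring spins. The variance is then at least the posterior mean of $\sum_in_i^2\operatorname{sech}^2(Jn_i+h\tau_i)$.

Suppose that $|\delta|\le1$, and that $|\tau|\le h+1$ at $i$ and at its right neighbour. Given all other spins, that neighbour takes each value with probability at least $c$, and at least one value makes $n_i\ne0$. So $i$ contributes at least a positive constant. The variables $|\tau_i|$ are independent and identically distributed, so with high probability a positive fraction of sites qualifies. Hence $\varphi_\tau''\ge c$ on $[-1,1]$. Together with $\varphi_\tau'(0)\to0$, this proves the lower bound. ∎

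As in [1], one may also estimate $J$ and $h$ together. The complete-data statistics are then $H$ and $\sum_i\tau_i\sigma_i$. The complete and missing information matrices per pixel are

$$I_c=\operatorname{diag}(V,1),\qquad I_m=\frac1N\,\mathbb E\operatorname{Cov}\Big(\big(H,\textstyle\sum_i\tau_i\sigma_i\big)\,\Big|\,\tau\Big).$$

At the true values, averaged EM has Jacobian $I_c^{-1}I_m$ [2]. Averaged gradient descent with a common step $\eta$ has Jacobian $1-\eta(I_c-I_m)$. A common step corresponds to the equal relaxation times chosen in [1].

### A. Gradient descent

**Theorem 2.**

*(a) Let $h=L^{-\kappa}$ be known, with $0\le\kappa<7/8$. For every fixed $\eta>0$ and all large $L$, the true coupling is an unstable fixed point of averaged gradient descent.*

*(b) Fix a known $h>0$ and a step $\eta>0$. For every sufficiently small fixed $\delta_0\ne0$, with high probability, gradient descent on the degraded image gives $|\delta_1|\ge2|\delta_0|$.*

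*(c) Fix $h>0$, and estimate $J$ and $h$ together. For all large $L$ and every common step $\eta$, even one depending on $L$, the Jacobian of averaged gradient descent at the true values has spectral radius at least $1-C/\log L$, where $C=C(h)$.*

*Proof.* (a) By Theorem 1 and (F1),
$$V-V_m=\frac8\pi\Big(1-\frac{8\kappa}7+o(1)\Big)\log L .$$
So $1-\eta(V-V_m)\to-\infty$.

(b) By Lemma 3 and (F6), with high probability,
$$|\delta_1|/|\delta_0|\ge\eta\,(8/\pi)\log(1/|\delta_0|)-1-C\eta .$$
This exceeds 2 when $\delta_0$ is small.

(c) The positive semidefinite matrix $I_c-I_m$ has eigenvalues $\lambda_+\ge V-V_m$ and $\lambda_-\le1$. For every $\eta$,
$$\max_\pm|1-\eta\lambda_\pm|\ge\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\ge1-\frac2{V-V_m}.$$
Now use (F1) and $V_m\le C$. ∎

The instability in (a) and (b) belongs to a fixed finite step, not to the continuous-time gradient flow. The EM algorithm avoids it because its M-step divides by the diverging specific heat.

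### B. EM algorithm

**Theorem 3.**

*(a) For known $h\le1$, the local contraction factor of averaged EM is*

$$\rho=\frac{\log R+O\big((1+\log R)^{3/4}\big)}{\log L},\qquad R=\min(L,h^{-8/7}).$$

*In particular, if $h=L^{-\kappa}$ with $\kappa\ge0$, then $\rho\to\min(1,8\kappa/7)$ as $L\to\infty$.*

*(b) Fix $h>0$, and estimate $J$ and $h$ together. At the true values, the Jacobian of averaged EM has two nonnegative eigenvalues. The smaller is $O(1/\log L)$. The larger is at most $m(h)+O(1/\log L)$, where $m(h)=\mathbb E[w^2\operatorname{sech}^2(hw)]<1$ and $w$ is Gaussian with mean $h$ and variance 1.*

*Proof.* Part (a) follows from Theorem 1 and (F1).

For (b), the Jacobian is similar to the positive semidefinite matrix $I_c^{-1/2}I_mI_c^{-1/2}$. Its diagonal entries are $\rho$ and $(I_m)_{22}$, and $\rho=O(1/\log L)$ by Lemma 3. The smaller eigenvalue is at most $\rho$, and the larger is at most the trace.

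It remains to bound $(I_m)_{22}$. The variables $w_i=\tau_i\sigma_i$ are independent copies of $w$, and $\mathbb E[w\mid|w|]=w\tanh(hw)$. Estimating $\sum_iw_i$ by
$$\sum_i\tau_i\tanh(h\tau_i)=\sum_iw_i\tanh(hw_i)$$
gives $(I_m)_{22}\le\mathbb E\operatorname{Var}(w\mid|w|)=m(h)$. Finally, $m(h)=1-\operatorname{Var}(w\tanh hw)<1$. ∎

Thus, for joint estimation at fixed noise level, the linearized averaged EM iteration needs a bounded number of steps per digit of accuracy. Gradient descent with its best common step needs at least of order $\log L$.

For fixed known $h$, the factor $\rho$ vanishes as $L\to\infty$. The last theorem gives the law that replaces geometric convergence.

**Theorem 4.** *Fix a known $h>0$ and a sufficiently small $\delta_0\ne0$. There is $C=C(h,\delta_0)$ such that, for every fixed $t\ge3$, with high probability, EM run on the degraded image satisfies*

$$\Big|\log\frac1{|J_t-\beta_c|}-t\log t-t\log\log t\Big|\le Ct .$$

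*Proof.* Combine the EM equation in (1) with Lemma 3, (F6) and the monotonicity of $\psi'$. If $\delta_t$ is small and bounded away from zero, then with high probability $\delta_{t+1}$ has the same sign as $\delta_t$, and

$$c\,|\delta_t|\le|\delta_{t+1}|\log\frac1{|\delta_{t+1}|}\le C|\delta_t|,\qquad|\delta_{t+1}|\le|\delta_t|/e .$$

The constants $c,C$ depend only on $h$. In particular $\delta_{t+1}$ is again small and bounded away from zero. By induction, these bounds hold for any fixed number of steps.

Put $x_t=\log(1/|\delta_t|)$. Then $x_t\ge t$ and

$$x_{t+1}-x_t=\log x_{t+1}+O(1).\tag{11}$$

Using $\log x\le\sqrt x$ in (11) gives $x_t=O(t^2)$. The increments in (11) therefore lie between $\log t-O(1)$ and $2\log t+O(1)$, so $x_t$ is of order $t\log t$. Substituting once more shows that the increments equal $\log t+\log\log t+O(1)$. Summation completes the proof. ∎

## V. Summary

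We have compared the two algorithms of Inoue and Tanaka at the critical point of the square lattice. Each doubling of the length scale contributes $(8/\pi)\log2$ per pixel to the Fisher information of the clean image. To leading order, Gaussian noise removes the contributions of scales below $h^{-8/7}$ and preserves the others. For weak noise and $L\ge h^{-8/7}$, the missing information is therefore asymptotic to $(64/7\pi)\log(1/h)$ per pixel. The local rate of averaged EM is asymptotic to $\frac87\log(1/h)/\log L$. At fixed known noise level and infinite size, the divergence of the specific heat makes EM converge faster than geometrically, and it makes fixed-step gradient descent unstable.

All convergence statements here are local, and they assume exact evaluation of the expectations in (1). Theorem 1 is proved for a window with critical surroundings. We expect the same leading term for free and periodic boundaries, but have not proved it. The cost of Monte Carlo evaluation, and convergence from an arbitrary initial coupling, are not addressed.
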